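# When does least squares with a c-optimal design attain the BLUE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial regression with stationary correlated errors is considered. We ask when every linear combination of the parameters can be estimated by least squares, with a design chosen for that combination, as precisely as by the best linear unbiased estimator (BLUE) from the whole trajectory. It is proved that the two optimal variances agree for every degree and every compact design space on the line if the covariance function is completely monotone. This yields a necessary and sufficient condition for the nonconvex $c$-optimal design problem. The completely monotone functions form the largest class with this property that contains the exponential covariances and is closed under addition. On an interval and in degree at least one, the optimal variance is attained for all $c$ exactly when the second derivative of the covariance function is unbounded at the origin.

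*Key words and phrases:* optimal design, correlated observations, BLUE, completely monotone function, sign changes.

## 1. Introduction

Consider the polynomial regression model
$$y(x)=\theta^Tf(x)+\varepsilon(x),\qquad f(x)=(1,x,\dots,x^{m-1})^T,\tag{1.1}$$
on a compact set $\mathcal X\subset\mathbb R$ with at least $m$ points. The errors are centered and have covariance kernel $K(u,v)=\rho(|u-v|)$. A design is a probability measure $\xi$ on $\mathcal X$. Its least squares estimator (LSE) has covariance matrix $D(\xi)=M^{-1}(\xi)B(\xi,\xi)M^{-1}(\xi)$, where
$$M(\xi)=\int ff^Td\xi,\qquad B(\xi,\xi)=\iint K(u,v)f(u)f^T(v)\,\xi(du)\xi(dv).$$
Let $\Xi$ be the set of designs with nonsingular $M(\xi)$. A design is $c$-optimal if it minimizes $c^TD(\xi)c$ over $\Xi$. This criterion is not convex.

Dette, Pepelyshev and Zhigljavsky (2013) introduced the function
$$g_\xi(x)=\int K(x,u)f(u)\,\xi(du)-B(\xi,\xi)M^{-1}(\xi)f(x).$$
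They proved that if $g_\xi\equiv0$, then $\xi$ is $c$-optimal for all $c$ and its LSE is the BLUE. This requires the regression functions to span an invariant subspace of an integral operator, which is a severe restriction. For a single $c$ they obtained a necessary condition.

In this paper the quantifiers are exchanged, so that the design may depend on $c$. Let $v(c)$ be the infimum of the variances of all linear unbiased estimators of $c^T\theta$ based on $\{y(x):x\in\mathcal X\}$. *For which covariance functions is*
$$\inf_{\xi\in\Xi}c^TD(\xi)c=v(c)\qquad\text{for all }c\in\mathbb R^m\,?\tag{1.2}$$
We call $\rho$ *LS-efficient* if (1.2) holds for all $m$ and all $\mathcal X$.

The closest earlier result concerns the location model $m=1$. Hájek (1956) showed that for a convex correlation function the BLUE of the mean on an interval is given by a probability measure, which is then an optimal design [see also Näther (1985), Chapter 4]. For other models, Dette, Pepelyshev and Zhigljavsky (2016) reached the variance of the BLUE by modifying the estimator, with signed weights for one parameter and matrix weights for several. In (1.2) only nonnegative scalar weights are allowed, and convexity of $\rho$ is not sufficient even for a straight line (Example 6.3).

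Section 2 reduces the problem to counting sign changes. Section 3 proves that all completely monotone covariance functions are LS-efficient, and Section 4 gives converse results. Section 5 determines when $c$-optimal designs exist on an interval. Examples follow in Section 6, and one technical proof is deferred to the Appendix.

The main proof combines two known devices. One represents a convolution operator as the boundary operator of a local problem in one more dimension [see Kwaśnicki and Mucha (2018)]. The other bounds sign changes on a boundary by planarity, as in Curtis, Ingerman and Morrow (1998), Fomin (2001) and Frank and Lenzmann (2013). To our knowledge neither has been applied to the weights of the BLUE.

## 2. Preliminaries

### 2.1. Linear estimators

Throughout, $\rho$ is continuous on $[0,\infty)$ and the matrix $(K(x_i,x_j))$ is positive definite for any distinct real $x_i$. Let $\mathcal P$ be the space of polynomials of degree less than $m$. For a finite signed measure $\nu$ on $\mathcal X$ put
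$$K\nu(x)=\int K(x,u)\,\nu(du),\qquad V(\nu)=\int K\nu\,d\nu .$$
The estimator $\int y\,d\nu$ has variance $V(\nu)$. It is unbiased for $c^T\theta$ if $\nu$ belongs to $\mathcal M_c=\{\nu:\int f\,d\nu=c\}$, and $v(c)=\inf_{\mathcal M_c}V$. By the Gauss–Markov theorem [see Dette, Pepelyshev and Zhigljavsky (2019)],
$$\nu\in\mathcal M_c\text{ is a BLUE}\iff K\nu=p\text{ on }\mathcal X\text{ for some }p\in\mathcal P.\tag{2.1}$$

The LSE of $c^T\theta$ corresponds to $\nu_{\xi,c}(dx)=c^TM^{-1}(\xi)f(x)\,\xi(dx)$. Conversely,
$$\xi\in\Xi,\quad q\in\mathcal P,\quad q\xi\in\mathcal M_c\quad\Longrightarrow\quad q\xi=\nu_{\xi,c},\tag{2.2}$$
because for $q=\vartheta^Tf$ unbiasedness reads $M(\xi)\vartheta=c$.

The covariance function $\rho$ is *completely monotone* if
$$\rho(t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda)\tag{2.3}$$
for a finite measure $\mu\ge0$ with $\mu((0,\infty))>0$. Its spectral measure then has an absolutely continuous part with positive density. Hence $V(\nu)>0$ for all $\nu\ne0$, and there is at most one BLUE.

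### 2.2. Finite design spaces

Let $\mathcal X=\{x_1<\dots<x_N\}$ and identify measures with vectors. Write $\operatorname{sc}(\nu)$ for the number of sign changes of $\nu_1,\dots,\nu_N$, zeros being discarded. The sets $\{\nu:\operatorname{sc}(\nu)\le k\}$ are closed.

**Lemma 2.1.** *A measure $\nu\in\mathcal M_c$ equals $\nu_{\xi,c}$ for some $\xi\in\Xi$ if and only if $\operatorname{sc}(\nu)\le m-1$.*

*Proof.* Necessity holds because an element of $\mathcal P$ has at most $m-1$ sign changes. Conversely, suppose first that $\nu$ is concentrated on an $m$-point set $S$. Then it is the only element of $\mathcal M_c$ concentrated on $S$, and any design with support $S$ will do.

Otherwise place one simple zero outside $\mathcal X$ at each sign change of $\nu$. This gives $q\in\mathcal P$ without zeros in $\mathcal X$ such that $\nu/q\ge0$. The design proportional to $\nu/q$ has more than $m$ support points, and (2.2) applies. $\square$

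Let $X$ be the $N\times m$ matrix with rows $f^T(x_i)$, and put $\Sigma=(K(x_i,x_j))$ and $G=\Sigma^{-1}X$. For an $m$-point set $S\subset\mathcal X$, let $X_S$ and $G_S$ consist of the corresponding rows in increasing order. The Vandermonde determinant $\det X_S$ is positive.

Let $R_S(t,u)$ be the error at $t$ of polynomial interpolation of $K(\cdot,u)$ on $S$. In terms of divided differences,
$$R_S(t,u)=[S,t]K(\cdot,u)\ \prod_{s\in S}(t-s),\qquad t\notin S.\tag{2.4}$$

**Theorem 2.1.** *For finite $\mathcal X$ the following are equivalent.*

(a) *Identity (1.2) holds.*

(b) *$\operatorname{sc}(G\vartheta)\le m-1$ for all $\vartheta\in\mathbb R^m$.*

(c) *$\det G_S\ge0$ for all $m$-point sets $S\subset\mathcal X$.*

(d) *$\det\big(R_S(t,u)\big)_{t,u\in\mathcal X\setminus S}\ge0$ for all such $S$.*

*In this case the infimum in (1.2) is attained.*

*Proof.* The BLUE of $c^T\theta$ is $G\vartheta$ with $\vartheta=(X^TG)^{-1}c$, and $V(\nu)-v(c)=V(\nu-G\vartheta)$ for $\nu\in\mathcal M_c$. Thus (a) says that every $G\vartheta$ is a limit of measures $\nu_{\xi,c}$. Lemma 2.1 and closedness give the equivalence with (b), and also attainment.

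For a matrix of rank $m$ with $m$ columns, (b) holds if and only if all nonzero $m\times m$ minors have the same sign [Gantmacher and Krein (2002), Chapter V]. Here that sign must be positive, because $\sum_S\det X_S\det G_S=\det(X^TG)>0$. So (b) and (c) are equivalent.

Finally, put $T=\mathcal X\setminus S$ and list the points of $S$ first. Let $I_T$ consist of the columns of the identity matrix indexed by $T$. Taking determinants in $(X,\ \Sigma I_T)=\Sigma\,(G,\ I_T)$ gives
$$\det X_S\,\det\big(\Sigma_{TT}-X_TX_S^{-1}\Sigma_{ST}\big)=\det\Sigma\,\det G_S .$$
The matrix in parentheses is the one in (d). $\square$

## 3. Completely monotone covariance functions

**Theorem 3.1.** *Let $\rho$ be completely monotone, and let $m$, $\mathcal X$ and $c$ be arbitrary.*

(a) *Identity (1.2) holds, and the infimum is attained if $\mathcal X$ is finite.*

(b) *A design $\xi\in\Xi$ is $c$-optimal if and only if $c^TM^{-1}(\xi)g_\xi(x)=0$ for all $x\in\mathcal X$.*

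The proof rests on part (a) of the following lemma. Part (b) is a familiar property of potential kernels and will be used in the Appendix.

**Lemma 3.1.** *Let $\rho$ be completely monotone and let $\nu$ be a signed measure on $\mathcal X=\{x_1<\dots<x_N\}$.*

(a) *If $K\nu=p$ on $\mathcal X$ for a polynomial $p\neq0$, then $\operatorname{sc}(\nu)\le\deg p$.*

(b) *If $K\nu=K(\cdot,y)$ on $\mathcal X$ for some $y\in\mathbb R$, then $\nu\ge0$.*

*Proof.* In both cases $\nu$ depends continuously on finitely many values of $\rho$, and both conclusions survive limits. After discretizing (2.3) and rescaling, we may assume
$$\rho(t)=\sum_{j=1}^n\sigma_je^{-\lambda_jt},\qquad \sigma_j>0,\quad0<\lambda_1<\dots<\lambda_n,\quad\sum_j2\sigma_j\lambda_j=1 .$$

*Step 1: a local system.* Let $J$ be the $n\times n$ Jacobi matrix of the orthonormal polynomials of the probability measure $\sum_j2\sigma_j\lambda_j\delta_{\lambda_j^2}$. Choose the signs of these polynomials so that $J_{kk}=\alpha_k$ and $J_{k,k+1}=J_{k+1,k}=-\beta_k<0$. The matrix $J$ is positive definite, and $e_1^TF(J)e_1=\sum_j2\sigma_j\lambda_jF(\lambda_j^2)$ for every function $F$. Therefore
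$$E(x)=\tfrac12J^{-1/2}\exp(-|x|J^{1/2})\,e_1$$
has first component $E_1(x)=\rho(|x|)$. It tends to zero at infinity and satisfies
$$E''=JE\quad(x\ne0),\qquad E'(0+)-E'(0-)=-e_1 .$$

Put $\beta_0=0$ and $\beta_n=1$, and consider the equations
$$U_k''=\alpha_kU_k-\beta_{k-1}U_{k-1}-\beta_kU_{k+1},\qquad k=1,\dots,n.\tag{3.1}$$
They have the constant solution $h_1=1$, $h_{k+1}=\det J_k/(\beta_1\cdots\beta_k)$, where $J_k$ is the leading $k\times k$ block of $J$. All of $h_1,\dots,h_{n+1}$ are positive.

The following situation is impossible at a point $x$ near which the $k$th equation holds:

$(*)$ *$U_k/h_k$ has a local maximum $\eta$ at $x$, $\ U_{k+1}(x)<\eta h_{k+1}$, and $U_{k-1}(x)\le\eta h_{k-1}$ if $k>1$.*

Indeed, $(*)$ would give $U_k''(x)>\eta(\alpha_kh_k-\beta_{k-1}h_{k-1}-\beta_kh_{k+1})=0$.

*Step 2: extension to a strip.* In case (a), put $P_1=p$ and solve (3.1) successively for $P_2,\dots,P_{n+1}$. By induction, $P_k$ is a polynomial with the same leading term as $h_kp$. Define
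$$U_k(x)=P_k(x)-\sum_i\nu_iE_k(x-x_i)\quad(k\le n),\qquad U_{n+1}=P_{n+1}.$$
These functions are continuous and satisfy (3.1) outside $\mathcal X$. For $k\ge2$ the function $U_k$ is $C^1$, so the $k$th equation holds everywhere. Moreover,
$$U_1(x_i)=0,\qquad U_1'(x_i+)-U_1'(x_i-)=\nu_i.\tag{3.2}$$
For large $|x|$, all $U_k(x)$ have the sign of $p(x)$. Define a continuous function $U$ on the strip $\mathbb R\times[1,n+1]$ by $U(x,k)=U_k(x)$ and linear interpolation in the second variable.

*Step 3: every component of $\{U>0\}$ or $\{U<0\}$ meets the upper edge.* By symmetry it suffices to consider a component $\Omega$ of $\{U>0\}$. Suppose that it misses the upper edge. Then it is bounded, because $U$ has constant sign on each distant vertical segment. It is open in the strip, $U$ vanishes on $\overline\Omega\setminus\Omega$, and by linearity $\Omega$ contains a point of integer height.

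Hence $U_k(x)/h_k$ attains a positive maximum $\eta$ over the points $(x,k)\in\Omega$ of integer height. Take a maximizer with $k$ as large as possible. Then $k\le n$, and $(x,k)\notin\mathcal X\times\{1\}$ by (3.2). If $U_{k\pm1}(x)>0$, then $(x,k\pm1)\in\Omega$, again by linearity. Thus $(*)$ holds, a contradiction.

*Step 4: counting.* If $\nu_i\ne0$, then by (3.2) the function $U_1$ takes the sign of $\nu_i$ at points arbitrarily close to $x_i$. With $s=\operatorname{sc}(\nu)$, there are consequently points $y_0<\dots<y_s$ at which $U_1$ strictly alternates in sign.

By Step 3, each $(y_j,1)$ is joined to a point $(z_j,n+1)$ by a path in the strip on which $U$ does not vanish. Consecutive paths carry opposite signs, so they are disjoint. Two disjoint paths crossing a strip meet its two edges in the same order. Hence $z_0<\dots<z_s$, and $P_{n+1}$ alternates in sign at these points. This gives $s\le\deg P_{n+1}=\deg p$ and proves (a).

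*Step 5: proof of* (b). We may assume $y\notin\mathcal X$. This time put
$$U_k(x)=\sum_i\nu_iE_k(x-x_i)-E_k(x-y)\quad(k\le n),\qquad U_{n+1}=0.$$
These functions vanish at infinity. If one of them is positive somewhere, maximize $U_k(x)/h_k$ over all $(x,k)$, with $k$ as large as possible. The maximizer is not in $\mathcal X\times\{1\}$, where $U_1=0$. It is not $(y,1)$, where $U_1'$ jumps upward. So $(*)$ holds, which is impossible.

Therefore $U_1\le0$. Each $x_i$ is then a maximum point of $U_1$, and the jump $-\nu_i$ of $U_1'$ at $x_i$ is nonpositive. $\square$

*Proof of Theorem 3.1.* (a) For finite $\mathcal X$, Lemma 3.1(a) gives condition (b) of Theorem 2.1.

For general $\mathcal X$, take $\nu\in\mathcal M_c$. Partition $\mathcal X$ into finitely many small cells and move the mass of each cell to one of its points. Restore unbiasedness by adding a measure on $m$ fixed points; this correction tends to zero with the mesh. We obtain finitely supported $\nu_n\in\mathcal M_c$, and $V(\nu_n)\to V(\nu)$ by uniform continuity of $K$. The finite case gives $\xi_n\in\Xi$ with $c^TD(\xi_n)c\le V(\nu_n)$, and (1.2) follows.

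(b) By (a) and (2.1), $\xi$ is $c$-optimal if and only if
$$c^TM^{-1}(\xi)g_\xi=K\nu_{\xi,c}-c^TD(\xi)f$$
agrees on $\mathcal X$ with some $\vartheta^Tf$. Since $\int g_\xi f^Td\xi=0$, such a $\vartheta$ satisfies $M(\xi)\vartheta=0$, and so $\vartheta=0$. $\square$

The optimal design depends on $c$. A mixture of least squares estimators, however, serves all $c$ at once.

**Corollary 3.1.** *Let $\rho$ be completely monotone, let $\mathcal X$ be finite and let $Y$ be the vector of observations. Then the BLUE of $\theta$ is a convex combination of the least squares estimators of the $m$-point designs:*
$$(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}Y=\sum_S\pi_S\,X_S^{-1}Y_S,\qquad \pi_S=\frac{\det X_S\det G_S}{\det(X^TG)}\ge0,\quad\sum_S\pi_S=1 .$$

*Proof.* Solve $G^TX\theta=G^TY$ by Cramer's rule and expand the determinants by the Cauchy–Binet formula. Nonnegativity is condition (c) of Theorem 2.1. $\square$

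For uncorrelated errors this representation goes back to Jacobi [see Ben-Tal and Teboulle (1990)]. The new point is that the weights remain nonnegative.

## 4. Converse results

**Theorem 4.1.**

(a) *If $\rho$ is LS-efficient, then $\gamma(t)=(\rho(0)-\rho(t))/t$, $t>0$, is the Laplace transform of a nonnegative measure on $[0,\infty)$.*

(b) *The functions $\rho(t)+\sigma e^{-\lambda t}$ are LS-efficient for all $\sigma,\lambda>0$ if and only if $\rho$ is completely monotone.*

*In particular, the completely monotone functions form the largest class of LS-efficient covariance functions that contains all $\sigma e^{-\lambda t}$ and is closed under addition.*

*Proof.* We use Bernstein's theorem in the following form [see Widder (1941), Chapter IV]. If, for every $k\geq 0$, the divided differences of order $k$ of a continuous function on $(0,\infty)$ become nonnegative on multiplication by $(-1)^k$, then the function is the Laplace transform of a nonnegative measure on $[0,\infty)$.

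(a) Apply Theorem 2.1(d) to $\mathcal X=\{0\}\cup S$ with $S\subset(0,\infty)$. By (2.4),
$$0\le(-1)^m[S,0]\rho=(-1)^{m-1}[S]\gamma .$$
The last divided difference has order $m-1$, and $m\ge1$ is arbitrary.

(b) Sufficiency follows from Theorem 3.1. For necessity let $m\ge2$ and $\mathcal X=\{0,t\}\cup S$ with $0<t<\min S$. The function $R_S$ depends linearly on the kernel and vanishes for constant kernels. Take $\sigma=\kappa/\lambda$ and let $\lambda\to0$. Then the inequality in Theorem 2.1(d) holds for the kernel $K(u,v)-\kappa|u-v|$, for every $\kappa>0$.

For the kernel $-|u-v|$, the interpolants of its sections at $v=0$ and $v=t$ are $-u$ and $t-u$. Its only nonzero interpolation error on $\{0,t\}^2$ is therefore $-2t$, at $(0,t)$. With $R_S$ computed from $K$, we obtain
$$R_S(0,0)R_S(t,t)-\big(R_S(0,t)-2\kappa t\big)R_S(t,0)\ge0 .$$
Letting $\kappa\to\infty$ gives $R_S(t,0)\ge0$, that is, $(-1)^m[S,t]\rho\ge0$.

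This is the required inequality for all orders $m\ge2$. In particular $\rho$ is convex, and being bounded it is nonincreasing. Its limit at infinity equals $\lim_N N^{-2}\sum_{i,j\le N}\rho(|i-j|)\ge0$. So the orders $0$ and $1$ are covered too, and (2.3) follows. $\square$

Theorem 3.1 has no analogue for two explanatory variables.

**Proposition 4.1.** *Let $K$ be any continuous, strictly positive definite kernel on a nonempty open set $O\subset\mathbb R^2$, and let the regression functions be $1$ and the two coordinates. Then (1.2) fails on some four-point set $\mathcal X\subset O$.*

*Proof.* Take a segment $[x_1,x_3]\subset O$ with midpoint $x_0$. The continuous function $k=K(\cdot,x_1)-2K(\cdot,x_0)+K(\cdot,x_3)$ is not identically zero. Hence $k(x_4)\ne0$ for some $x_4$ off the line through the segment. For small $\epsilon$ with $\epsilon k(x_4)<0$, put
$$x_2=\frac{x_1+x_3+\epsilon x_4}{2+\epsilon},\qquad d=(1,-2-\epsilon,1,\epsilon)^T.$$
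The vector $d$ spans the null space of $X^T$. We have $d_4(\Sigma d)_4<0$, while $\sum_id_i(\Sigma d)_i>0$. So there are $t_i>0$ with $\sum_it_id_i(\Sigma d)_i=0$.

The vector $\nu=(t_id_i)$ satisfies $d^T\Sigma\nu=0$, and is therefore the BLUE for $c=X^T\nu$. If it were a limit of measures $\nu_{\xi,c}$, some affine function $q$ would satisfy $q(x_i)d_i>0$ for all $i$. This contradicts $X^Td=0$. $\square$

## 5. Optimal designs on an interval

**Theorem 5.1.** *Let $\mathcal X=[a,b]$, let $m\ge2$ and let $\rho$ be completely monotone. A $c$-optimal design exists for every $c$ if and only if $\rho''(0+)=\infty$.*

*In that case, for $c\ne0$, an optimal design is proportional to*
$$\frac{|\nu|(dx)}{\prod_i|x-z_i|},$$
*where $\nu$ is the BLUE and the $z_i$ are at most $m-1$ points of $(a,b)$ separating its positive and negative parts.*

Adding a constant to $\rho$ changes $V$ on $\mathcal M_c$ by a constant, so we assume $\mu(\{0\})=0$. The next lemma is proved in the Appendix.

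**Lemma 5.1.** *For each $p\in\mathcal P$ there is a unique finite signed measure $\nu_p$ on $[a,b]$ with $K\nu_p=p$ on $[a,b]$. It has the form*
$$\nu_p=A_0\delta_a+A_1\delta_b+\varphi(x)\,dx,\qquad\varphi\in C^\infty(a,b),$$
*and $q_0\nu_p\ge0$ for some nonzero $q_0\in\mathcal P$.*

*Proof of Theorem 5.1.* If $\int f\,d\nu_p=0$, then $V(\nu_p)=\int p\,d\nu_p=0$, and so $p=0$. Thus the linear map $p\mapsto\int f\,d\nu_p$ is a bijection from $\mathcal P$ to $\mathbb R^m$. By (2.1), every $c$ has a BLUE $\nu=\nu_p$. By Theorem 3.1, a design $\xi$ is $c$-optimal if and only if $\nu_{\xi,c}=\nu$.

*The case $\rho''(0+)=\infty$.* We first show that an atom cannot oppose the adjacent density:
$$\varphi\le0\text{ on some interval }(b-\epsilon,b)\quad\Longrightarrow\quad A_1\le0.\tag{5.1}$$
For $0<2h<\epsilon$ put
$$\Delta_h(y)=K(b,y)-2K(b-h,y)+K(b-2h,y),\qquad e(h)=\Delta_h(b).$$
Since $e(h)\ge h^2\rho''(2h)$, we have $h^2=o(e(h))$. With $r=|y-b+h|$,
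$$\Delta_h(y)=\rho(r+h)+\rho(|r-h|)-2\rho(r).$$
For $r<h$ this increases in $r$, because $\rho'$ is negative and increasing. For $r>h$ it is nonnegative and decreases, because $\rho''\ge0\ge\rho'''$. Hence $\Delta_h\le e(h)$ everywhere, and $\Delta_h$ can be negative only in $(b-2h,b)$, where $\varphi\le0$. It follows that
$$p(b)-2p(b-h)+p(b-2h)=\int\Delta_h\,d\nu\ \ge\ A_1e(h)-\int_{[a,b)}\Delta_h^+\,d|\nu| .$$
The left side is $O(h^2)$, and so is $\Delta_h(y)$ for each fixed $y<b$. Divide by $e(h)$ and apply dominated convergence to obtain (5.1). The same statement holds with both signs reversed, and at the endpoint $a$.

Let $c\neq0$, and let $z_1,\dots,z_s$ be the points of $(a,b)$ where $q_0$ changes sign. Put $q=\pm\prod_i(x-z_i)$, with the sign chosen so that $qq_0\ge0$ on $(a,b)$. Then $q\varphi\ge0$, and (5.1) gives $q\nu\ge0$ on all of $[a,b]$.

By continuity $\varphi(z_i)=0$, so $\varphi/q$ is bounded near each $z_i$. Thus $\nu/q$ is a finite nonnegative measure. Also $\varphi\not\equiv0$, since otherwise (5.1) would give $\nu=0$. The design proportional to $\nu/q$ therefore belongs to $\Xi$, and it is $c$-optimal by (2.2).

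*The case $\rho''(0+)<\infty$.* Now $k(t)=\rho''(|t|)$ is continuous and positive, and $\kappa=\int_{\mathbb R}k=-2\rho'(0+)$ is finite. The second distributional derivative of $\rho(|t|)$ is $k-\kappa\delta_0$. For $\deg p\le1$, differentiating $K\nu_p=p$ twice gives
$$\kappa\varphi(x)=A_0k(x-a)+A_1k(x-b)+\int_a^bk(x-y)\varphi(y)\,dy,\qquad a<x<b .$$
In particular $\varphi$ extends continuously to $[a,b]$. The integral operator on the right is positive and has norm less than $\kappa$ on $C[a,b]$. By the Neumann series, $\varphi=A_0\varphi_0+A_1\varphi_1$, where $\varphi_0$ and $\varphi_1$ are continuous, strictly positive on $[a,b]$ and independent of $p$.

Consequently $p\mapsto(A_0,A_1)$ is injective on the polynomials of degree at most one, and hence onto $\mathbb R^2$. Choose $p$ with $A_0=-1$ and with $A_1>0$ so small that $\varphi<0$ on $[a,b]$. If $\nu_p=q\xi$ for a polynomial $q$ and a design $\xi$, then $q(b)>0$. This forces $\nu_p\ge0$ near $b$, a contradiction. So no $c$-optimal design exists for $c=\int f\,d\nu_p$. $\square$

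## 6. Examples

**Example 6.1 (standard families).** Consider $\exp(-t^\alpha)$ and $(1+t^\alpha)^{-\beta}$ with $0<\alpha\le2$ and $\beta>0$, and the Matérn covariance with smoothness $\alpha/2>0$. These functions are completely monotone for $\alpha\le1$. For $\alpha>1$ they satisfy $\gamma(0+)=0$, which Theorem 4.1(a) excludes. This gives a complete classification.

| Range | LS-efficient | $c$-optimal designs on an interval, $m\ge2$ |
|---|---|---|
| $\alpha<1$ | yes | exist for every $c$ |
| $\alpha=1$ | yes | fail to exist for some $c$ |
| $\alpha>1$ | no | not treated here |

No compactly supported $\rho$ is LS-efficient, since Theorem 4.1(a) forces analyticity on $(0,\infty)$.

**Example 6.2 (quadratic regression, exponential kernel).** Let $m=3$, $\mathcal X=[-1,1]$ and $\rho(t)=e^{-\lambda t}$. A classical formula, verified by integration by parts, is
$$2\lambda\nu_p=(\lambda^2p-p'')\,dx+\big(\lambda p(-1)-p'(-1)\big)\delta_{-1}+\big(\lambda p(1)+p'(1)\big)\delta_1 .$$
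Taking $p=x$ shows that the design proportional to $dx+\lambda^{-2}(\lambda+1)(\delta_{-1}+\delta_1)$ is optimal for the linear coefficient.

For the quadratic coefficient take $p=x^2-z^2+2/\lambda^2$, with $z$ chosen so that $\nu_p$ has total mass zero. This gives
$$\nu_p\propto(x^2-z^2)\,dx+\big(z^2-\tfrac13\big)(\delta_{-1}+\delta_1),\qquad z^2=\frac{\lambda^3+3\lambda^2+6\lambda+6}{3\lambda^2(\lambda+1)}>\frac13 .$$
We have $z^2<1$ exactly when $\lambda^3>3\lambda+3$, that is, $\lambda>2.1038\ldots$ In this range an optimal design is proportional to
$$dx+\frac{\lambda^2+3\lambda+3}{\lambda^3-3\lambda-3}\,(\delta_{-1}+\delta_1).$$
Otherwise the density of $\nu_p$ is negative and its atoms are positive. The variance of the BLUE is then approached by designs but not attained. This applies in particular to $K(u,v)=e^{-|u-v|}$.

**Example 6.3 (convexity is not enough).** Let $m=2$, $\rho(t)=\max(0,1-t)$ and $\mathcal X=\{-\frac34,-\frac14,\frac14,\frac34\}$. The vector $\nu=\frac25(-2,1,-1,2)^T$ is unbiased for the slope and satisfies $K\nu(x)=\frac45x$ on $\mathcal X$. It is therefore the BLUE. It has three sign changes, so (1.2) fails by Theorem 2.1.

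## 7. Conclusions

For polynomial regression with completely monotone covariance, least squares loses nothing against the BLUE for any single linear combination of the parameters, once the design is optimized. The nonconvex $c$-optimal design problem reduces to the linear equation $K\nu=p$, followed by division by a polynomial. The resulting design depends on both $c$ and $\rho$.

The characterization in Theorem 4.1(b) requires stability under the addition of exponentially correlated noise. We do not know whether LS-efficiency of $\rho$ alone implies complete monotonicity. Without stability we have proved only the necessary condition in Theorem 4.1(a).

## Appendix: Proof of Lemma 5.1

Uniqueness holds because $V(\nu)>0$ for $\nu\ne0$.

*The inverse operator on the line.* We have
$$\rho(|t|)=\frac1{2\pi}\int e^{i\omega t}\psi(\omega^2)\,d\omega,\qquad\psi(z)=\int\frac{2\lambda}{\lambda^2+z}\,\mu(d\lambda).$$
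Here $\psi$ is a nonzero Stieltjes function, so $1/\psi$ is a complete Bernstein function [Schilling, Song and Vondraček (2012), Theorems 6.2 and 7.3]. That is,
$$\frac1{\psi(z)}=\alpha+\beta z+\int_{(0,\infty)}\frac z{z+r^2}\,\tau(dr)$$
with $\alpha,\beta\ge0$ and a measure $\tau\ge0$ satisfying $\int(1+r^2)^{-1}\tau(dr)<\infty$.

Put $j(t)=\frac12\int re^{-r|t|}\tau(dr)$ for $t\ne0$. Then $\int\min(1,t^2)j(t)\,dt<\infty$. Every $|j^{(k)}|$ decreases in $|t|$ and is integrable away from the origin. For $w\in C_c^\infty(\mathbb R)$ define
$$Lw(x)=\alpha w(x)-\beta w''(x)+\frac12\int\big(2w(x)-w(x+t)-w(x-t)\big)j(t)\,dt .$$
This function is smooth and integrable, with Fourier transform $\hat w(\omega)/\psi(\omega^2)$. Hence $L$ is symmetric, and by Fubini's theorem
$$\int K(x,y)\,Lw(y)\,dy=w(x).\tag{A.1}$$
Fix $w\in C_c^\infty(\mathbb R)$ equal to $p$ on $[a,b]$.

*Existence.* Let $\mathcal X_N$ be increasing finite subsets of $[a,b]$ with dense union. Let $\nu_N$ and $\eta_N^y$ be the measures on $\mathcal X_N$ satisfying $K\nu_N=p$ and $K\eta_N^y=K(\cdot,y)$ on $\mathcal X_N$. By Lemma 3.1(b), $\eta_N^y\ge0$. Evaluating its equation at one point bounds its mass by $\rho(0)/\rho(b-a)$.

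By (A.1), $\nu_N=\int\eta_N^y\,Lw(y)\,dy$. The total variations of the $\nu_N$ are therefore bounded. By Lemma 3.1(a), there are $q_N\in\mathcal P$ of norm one with $q_N\nu_N\ge0$. Along a subsequence, $\nu_N$ converges weakly to a measure $\nu_p$ and $q_N\to q_0\ne0$. Then $q_0\nu_p\ge0$. Moreover $K\nu_p=p$ on a dense subset of $[a,b]$, and by continuity on all of it.

*Smoothness.* The function $u=K\nu_p-w$ is bounded on $\mathbb R$ and vanishes on $[a,b]$. For $\chi\in C_c^\infty(a,b)$, identity (A.1) and the symmetry of $L$ give
$$\int\chi\,d\nu_p=\int K\nu_p(y)\,L\chi(y)\,dy=\int\chi\,Lw\,dx+\int_{\mathbb R\setminus[a,b]}u(y)\,L\chi(y)\,dy .$$
For $y\notin[a,b]$ we have $L\chi(y)=-\int\chi(x)j(x-y)\,dx$. Thus $\nu_p$ has on $(a,b)$ the density
$$\varphi(x)=Lw(x)-\int_{\mathbb R\setminus[a,b]}j(x-y)\,u(y)\,dy .$$
The properties of $j$ allow repeated differentiation under the integral sign, so $\varphi\in C^\infty(a,b)$. $\square$

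## References

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139** 165–170.

Curtis, E. B., Ingerman, D. and Morrow, J. A. (1998). Circular planar graphs and resistor networks. *Linear Algebra Appl.* **283** 115–150.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. *Ann. Statist.* **41** 143–176. Also presented in Nice, July 2013.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. *Ann. Statist.* **44** 113–152.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. *Ann. Statist.* **47** 1928–1959.

Fomin, S. (2001). Loop-erased walks and total positivity. *Trans. Amer. Math. Soc.* **353** 3563–3583.

Frank, R. L. and Lenzmann, E. (2013). Uniqueness of non-linear ground states for fractional Laplacians in $\mathbb R$. *Acta Math.* **210** 261–318.

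Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised ed. AMS Chelsea, Providence, RI.

Hájek, J. (1956). Linear estimation of the mean value of a stationary random process with convex correlation function. *Czechoslovak Math. J.* **6** 94–117.

Kwaśnicki, M. and Mucha, J. (2018). Extension technique for complete Bernstein functions of the Laplace operator. *J. Evol. Equ.* **18** 1341–1379.

Näther, W. (1985). *Effective Observation of Random Fields*. Teubner, Leipzig.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

Widder, D. V. (1941). *The Laplace Transform*. Princeton Univ. Press, Princeton, NJ.
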